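# A Charging Proof of Exactness for Two-Sided Branch-and-Price-and-Cut in Wildfire Suppression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boussioux, Jacquillat, Reger and Wachspress (2026) assign crews to simultaneous wildfires with a two-sided branch-and-price-and-cut algorithm. Their main theorem states that the algorithm finds an optimal solution in finitely many iterations. The longest part of its proof establishes the validity of their augmented generalized-upper-bound (A-GUB) cuts. We replace that part by one observation: each fire either hosts a crew from a designated set, which pays for the fire's coefficient in the cut, or is served entirely by the other crews. No ordering of fires and no auxiliary lemmas are needed. We then give a complete proof of the main theorem, using only linear programming duality.

*Key words:* wildfire suppression, branch-and-price-and-cut, valid inequalities, finite convergence.

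## 1. Introduction

When many wildfires burn at once, a crew sent to one fire is unavailable to the others, and each assignment changes the effort that will be needed later. Boussioux et al. (2026), hereafter BJRW, model this problem by choosing one suppression plan per fire and one route per crew. They solve it by combining column generation, cutting planes and variance-based branching. Their main guarantee, Theorem 3, is that this algorithm is exact and finite. A proof must address two difficulties:

- *Validity of the cuts.* An A-GUB cut mixes arbitrary weights on fire demands with a count of crews. Its hypothesis only concerns demands that can be met without a designated set of crews, yet the cut must also hold when those crews work.
- *Finiteness of the search.* The A-GUB cuts form a continuum. Moreover, a fractional solution may have integral average demands, so branching on fractional averages is not enough.

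Our first contribution is a short proof of validity. BJRW compute the excess of total demand over the undesignated supply, rank the fires by demand, and discard the largest ones. They justify this step by a contradiction argument and a case distinction, and then combine four estimates through a max–min identity. We instead discard the fires at which the designated crews actually work. Validity then follows from a single inequality, Equation (EC.1). It also covers the GUB cover cuts, which BJRW prove separately.

Our second contribution is a self-contained derivation of the main theorem from this inequality. This part follows the standard branch-and-bound outline, as BJRW do, and we claim no new technique for it. Treating each node as a set of columns reduces the analysis of branching to the fact that both children lose a column. We also prove two points that their final proof leaves implicit: only finitely many cuts are generated, and the last incumbent is optimal.

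Theorems 1–3 are numbered as in BJRW. The proofs are in the Electronic Companion and assume no result of that paper.

## 2. Literature Review

*Valid inequalities for GUB knapsacks.* GUB cover inequalities are due to Wolsey (1990). Separation by maximizing violation over a family of valid inequalities also underlies the Fenchel cuts of Boyd (1994). The A-GUB family and its separation program are due to BJRW. So is the substitution that expresses a cover cut as an A-GUB cut (their Proposition 3), which we repeat. This paper adds the charging argument. We know of no earlier proof of the A-GUB inequalities, or of the main theorem, other than that of BJRW.

*Convergence of branch-and-price.* Our tree argument goes back to Land and Doig (1960). Barnhart et al. (1998) and Desrosiers and Lübbecke (2011) treat its combination with column generation, and Gamrath (2010) describes Farkas pricing for infeasible master problems. Jacquillat et al. (2023) observed that integral average allocations are insufficient under non-linear dynamics, and obtained exactness by three-way branching. The variance rules are those of BJRW. Bounding the number of cuts by the number of faces of the separation polyhedron is also a known device; see, for example, the proof of Proposition 2 in arXiv:2612.32874.

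## 3. Optimization Model Formulation

### 3.1. Routes and plans

Let $\mathcal G$, $\mathcal J$ and $\mathcal T$ be finite sets of fires, crews and periods, and let $J=|\mathcal J|$. Crew $j$ has a set $\mathcal P_j$ of routes and fire $g$ has a set $\mathcal Q_g$ of plans. Both are paths in finite networks whose arcs move strictly forward in time. Their costs, $c_p$ and $d_q$, are sums of arc costs.

A plan $q$ uses one arc in each period $t$, and this arc requires $B_{qt}\in\{0,\dots,J\}$ crews. For a route $p$, we set $A_{pgt}=1$ if it uses an arc that works on fire $g$ in period $t$, and $A_{pgt}=0$ otherwise. Such an arc starts at location $g$ at time $t$. A path has at most one arc starting at time $t$, so

$$\sum_{g\in\mathcal G}A_{pgt}\le 1\qquad\text{for every route } p \text{ and period } t. \tag{1}$$

### 3.2. Set partitioning formulation

The problem is

$$
\begin{aligned}
\min\quad & \sum_{j\in\mathcal J}\sum_{p\in\mathcal P_j}c_pz_p+\sum_{g\in\mathcal G}\sum_{q\in\mathcal Q_g}d_qy_q\\
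\text{s.t.}\quad & \sum_{q\in\mathcal Q_g}y_q=1\quad\forall g,\qquad \sum_{p\in\mathcal P_j}z_p=1\quad\forall j,\\
& \sum_{j\in\mathcal J}\sum_{p\in\mathcal P_j}A_{pgt}z_p\ \ge\ \sum_{q\in\mathcal Q_g}B_{qt}y_q\quad\forall g,t,\\
& y,\ z\ \text{binary}.
\end{aligned}\tag{2}
$$

Let $\mathcal F$ be its feasible set. We write $x=(y,z)$ and denote the objective by $c^\top x$. Plans and routes are both called *columns*, and the fire or crew to which a column belongs is its *owner*. The *attributes* of fire $g$ are the integer-valued functions $q\mapsto B_{qt}$ on $\mathcal Q_g$. Those of crew $j$ are the functions $p\mapsto A_{pgt}$ on $\mathcal P_j$.

## 4. Two-Sided Branch-and-Price-and-Cut Algorithm

This section restates the algorithm of BJRW and its guarantees.

### 4.1. Column generation

A node of the search tree has a set $\mathcal C$ of allowed columns and a pool of cuts. Write the linear constraints of Problem (2), together with the cuts, as $Mx\ge b$. The restricted master problem minimizes $c^\top x$ subject to $Mx\ge b$ and $x\ge0$, using only a subset $\mathcal C'\subseteq\mathcal C$ of the columns.

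If it is feasible, let $\theta=1$ and let $\lambda\ge0$ be an optimal dual solution, so that $\lambda^\top b$ is the optimal value. Otherwise, let $\theta=0$ and let $\lambda\ge0$ be a Farkas certificate, so that $\lambda^\top b>0$. In both cases, every column $k\in\mathcal C'$ satisfies

$$\theta c_k\ \ge\ \lambda^\top M_k. \tag{3}$$

Pricing solves one shortest path problem per owner to find columns of $\mathcal C$ that violate (3). These are added to $\mathcal C'$, and the process repeats until (3) holds on all of $\mathcal C$.

### 4.2. Cutting planes

Fix $t\in\mathcal T$, $\mathcal G_u\subseteq\mathcal G$ and a set $\mathcal J_u\subseteq\mathcal J$ of *designated* crews. The number of designated crews that work on no fire of $\mathcal G_u$ in period $t$ is

$$I(z)=\sum_{j\in\mathcal J_u}\sum_{p\in\mathcal P_j}\mathbf 1\Big[\sum_{g\in\mathcal G_u}A_{pgt}=0\Big]z_p .$$

An inequality is *valid* if it holds on $\operatorname{conv}(\mathcal F)$. It is *robust* if its dual price affects the pricing problems only through arc costs and additive constants.

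**Theorem 1 (GUB cover cuts).** *Suppose that targets $D_g\in\{0,\dots,J\}$ satisfy $\sum_{g\in\mathcal G_u}D_g>J-|\mathcal J_u|$. Then*

$$\sum_{g\in\mathcal G_u}\sum_{q\in\mathcal Q_g}\mathbf 1[B_{qt}\ge D_g]\,y_q+I(z)\ \le\ |\mathcal G_u|+|\mathcal J_u|-1 \tag{4}$$

*is valid and robust.*

Let $\mathcal H$ be the family of sets $S\subseteq\mathcal G_u\times\{0,\dots,J\}$ that contain at most one pair per fire and satisfy $\sum_{(g,d)\in S}d\le J-|\mathcal J_u|$.

**Theorem 2 (A-GUB cuts).** *Suppose that weights $\delta_{gd}\in[0,1]$ and a number $K$ satisfy $\sum_{(g,d)\in S}\delta_{gd}\le K$ for every $S\in\mathcal H$. Then*

$$\sum_{g\in\mathcal G_u}\sum_{q\in\mathcal Q_g}\delta_{g,B_{qt}}\,y_q+I(z)\ \le\ |\mathcal J_u|+K \tag{5}$$

*is valid and robust.*

The reason is that a designated crew working on a fire of $\mathcal G_u$ lowers $I(z)$ by one, which pays for the whole weight of that fire. The budget $K$ pays for the remaining fires.

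*Example with $J=10$.* Designate two crews, and take three fires with weight $0$ for $d\le2$, weight $1/2$ for $3\le d\le5$, and weight $1$ for $d\ge6$. The other eight crews can earn at most $K=1$. Suppose that the demands $(6,3,0)$, of total weight $3/2$, are met by using one designated crew at the second fire. That crew pays for the second fire, and $K$ pays for the other two.

*Separation.* Given a master solution $x^*$ and a period $t$, take $\mathcal G_u=\mathcal G$ and designate the crews with $\sum_{p\in\mathcal P_j}\sum_gA_{pgt}z^*_p=0$. Then $I(z^*)=|\mathcal J_u|$, so the violation of (5) is the linear function

$$V(\delta,K)=\sum_{g\in\mathcal G}\sum_{q\in\mathcal Q_g}\delta_{g,B_{qt}}\,y^*_q-K .$$

The cut-generating linear program (CGLP) maximizes $V$ over the polyhedron of pairs $(\delta,K)$ that satisfy the hypotheses of Theorem 2. This polyhedron depends only on $\mathcal J_u$. The maximum is attained, because $\delta$ is bounded and $\emptyset\in\mathcal H$ forces $K\ge0$.

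### 4.3. Branching

On the columns of each owner, $x^*$ is a probability distribution. Every attribute therefore has a mean and a variance. The maximum-variance rule selects an attribute of largest variance. The dual-aware rule first multiplies each variance by $(\rho_{gt}+\varepsilon)^2$, where $\rho_{gt}\ge0$ is the dual price of the corresponding linking constraint and $\varepsilon>0$. We only use the fact that both rules select an attribute of positive variance whenever one exists.

Let $d$ be the mean of the selected attribute, rounded down. One child deletes from $\mathcal C$ the owner's columns on which the attribute exceeds $d$. The other child deletes the owner's columns on which it is at most $d$.

If all variances vanish, $x^*$ is *rounded*: each owner receives a cheapest column in its support. This leaves an integral $x^*$ unchanged.

### 4.4. Full algorithm

**Algorithm 1** (Algorithm 2 of BJRW). Start with a root that allows all columns, no incumbent, and $\mathrm{UB}=\infty$. Throughout, $\mathrm{UB}$ is the cost of the incumbent.

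1. *Relaxation.* Starting from any allowed columns and any cuts inherited from the parent, alternate between the following steps until no cut is added.
   - (a) Run column generation. If it ends with $\theta=0$, go to Step 5. Otherwise, let $x^*$ be the solution and $v$ its value.
   - (b) For each period, add any violated cuts found, either of the form (4) or given by an optimal solution of the CGLP.
2. *Bounding.* Update the reported lower bound.
3. *Pruning.* If $v\ge\mathrm{UB}$, go to Step 5. Otherwise, if all variances vanish, make the rounding of $x^*$ the incumbent and go to Step 6.
4. *Branching.* Create the two children of Section 4.3.
5. *Heuristic (optional).* Run a finite routine that may replace the incumbent by a cheaper element of $\mathcal F$.
6. *Node selection.* Go to Step 1 with any unexplored node. If none remains, return the incumbent.

The strengthened cover cuts of BJRW are themselves of the form (4). Their heuristic fits Step 5 for any finite number of rounds, since each round runs Step 1 on a subset of the columns and then solves a finite integer program.

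**Theorem 3 (Main theorem).** *Algorithm 1 stops after finitely many iterations. Its final incumbent is optimal for Problem (2), and it ends without an incumbent only if $\mathcal F=\emptyset$.*

**Remark 1.** We have fixed three details of the pseudo-code of BJRW. The threshold $d$ is the one used in their proofs. Zero-variance solutions are converted to integer ones, as their Section 5.3 prescribes. Finally, infeasible master problems are handled by standard Farkas pricing, because the blockwise rescaling of the dual ray printed in their Algorithm 1 can cycle (see EC.2).

## 5. Conclusion

The exactness of two-sided branch-and-price-and-cut rests mainly on the validity of the A-GUB cuts. This validity is immediate once fires are split according to the crews that serve them, rather than according to their demands. The rest of the proof holds for any node order, any optimal CGLP solution, and any rule that branches on an attribute of positive variance.

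## References

Barnhart C, Johnson EL, Nemhauser GL, Savelsbergh MWP, Vance PH (1998) Branch-and-price: Column generation for solving huge integer programs. *Operations Research* 46(3):316–329.

Boussioux L, Jacquillat A, Reger R, Wachspress J (2026) Predictive and prescriptive AI toward optimizing wildfire suppression. arXiv:2605.04510.

Boyd EA (1994) Fenchel cutting planes for integer programs. *Operations Research* 42(1):53–64.

Desrosiers J, Lübbecke ME (2011) Branch-price-and-cut algorithms. *Wiley Encyclopedia of Operations Research and Management Science*.

Gamrath G (2010) *Generic Branch-Cut-and-Price*. Diploma thesis, Technische Universität Berlin.

*GPU-accelerated Benders decomposition with optimal transport subproblems* (2026). arXiv:2612.32874.

Jacquillat A, Li ML, Ramé M, Wang K (2023) Branch-and-price for prescriptive contagion analytics. arXiv:2310.14559.

Land AH, Doig AG (1960) An automatic method of solving discrete programming problems. *Econometrica* 28(3):497–520.

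Wolsey LA (1990) Valid inequalities for 0-1 knapsacks and MIPs with generalized upper bound constraints. *Discrete Applied Mathematics* 29:251–261.

---

# Electronic Companion

## EC.1. Proofs from Section 4

### EC.1.1. Proof of Theorems 1 and 2

*Theorem 2.* By linearity, it suffices to consider $(y,z)\in\mathcal F$. For $g\in\mathcal G_u$, let $\beta_g$ be the demand of fire $g$ in period $t$, and let $m_g$ be the number of designated crews working on it in that period. By (1), no crew works on two fires. The fires with $m_g=0$ are served by the $J-|\mathcal J_u|$ undesignated crews, so $\{(g,\beta_g):m_g=0\}\in\mathcal H$. Every other fire has $\delta_{g,\beta_g}\le1\le m_g$. Hence

$$\sum_{g\in\mathcal G_u}\delta_{g,\beta_g}\ \le\ K+\sum_{g\in\mathcal G_u}m_g\ =\ K+|\mathcal J_u|-I(z), \tag{EC.1}$$

which is (5).

For robustness, the coefficient of a plan in (5) depends only on its arc in period $t$. By (1), the coefficient of a designated crew's route is $1-\sum_{g\in\mathcal G_u}A_{pgt}$, which is a constant plus a sum over the route's arcs. $\square$

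*Theorem 1.* Apply Theorem 2 with $\delta_{gd}=\mathbf 1[d\ge D_g]$ and $K=|\mathcal G_u|-1$. Its hypothesis holds because $\sum_gD_g>J-|\mathcal J_u|$, so no $S\in\mathcal H$ meets all the targets. $\square$

### EC.1.2. Proof of Theorem 3

*Each node takes finitely many iterations.* Pricing adds only new columns, since (3) holds on $\mathcal C'$. Step 1(b) adds only new cuts, since $x^*$ satisfies the pool. There are finitely many columns and finitely many cuts of the form (4).

Label each CGLP cut by $t$, by $\mathcal J_u$, and by the set of CGLP constraints that are tight at its solution $w=(\delta,K)$. There are finitely many labels. Suppose that a cut $w'$ is added with the same label as an earlier cut $w$ of the same node. At that moment, $V(w)\le0<V(w')$. Since $w$ and $w'$ have the same tight constraints, $w'+\eta(w'-w)$ is feasible in the CGLP for small $\eta>0$. Its value exceeds $V(w')$, which contradicts the optimality of $w'$. So no label occurs twice at a node.

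*The tree is finite.* In Step 4, the selected attribute is integer-valued and not constant on its owner's support. Its minimum on that support is therefore at most $d$, and its maximum exceeds $d$. Each child thus allows strictly fewer columns than its parent, and the binary tree has finite depth.

*Every incumbent is feasible.* When all variances vanish, every attribute equals its mean on every column in its owner's support. Rounding therefore preserves both sides of each linking constraint. It selects cheapest columns, so it gives an element of $\mathcal F$ of cost at most $v$. Hence all incumbents lie in $\mathcal F$, and $\mathrm{UB}$ never increases.

*The final incumbent is optimal.* Let $x\in\mathcal F$. It uses one column per owner, so if a branched node allows all its columns, then so does one of the two children. Starting from the root, we reach a leaf that allows all its columns. By Theorems 1 and 2, $x$ satisfies the constraints $Mx\ge b$ of this leaf. The last multipliers computed in Step 1 at this leaf satisfy (3) on all allowed columns, so

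$$\theta\,c^\top x\ \ge\ \lambda^\top Mx\ \ge\ \lambda^\top b .$$

If $\theta=0$, this contradicts $\lambda^\top b>0$. Hence $\theta=1$ and $c^\top x\ge v$. The leaf was then closed in Step 3, and both cases of that step leave $\mathrm{UB}\le v$. At termination, $\mathrm{UB}\le c^\top x$ therefore holds for every $x\in\mathcal F$. $\square$

## EC.2. Discussion of Remark 1

This section is not used in the proofs. Let $\sigma$, $\pi$ and $\rho$ be the dual variables of the fire, crew and linking constraints. When the master problem is infeasible, Algorithm 1 of BJRW takes a dual extreme ray and rescales these three blocks separately, each to $\ell_1$-norm $M'$. The result need not be a dual ray.

Consider one fire, one period, three crews and zero costs. Suppose that $\mathcal C=\mathcal C'$ consists of a plan of demand 3, a working route for each of crews 1 and 2, and an idle route for crew 3. The master problem is infeasible, and its dual cone is

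$$\sigma\le3\rho,\qquad \pi_1\le-\rho,\qquad \pi_2\le-\rho,\qquad \pi_3\le0,\qquad \rho\ge0 .$$

The only extreme ray with $\sigma+\pi_1+\pi_2+\pi_3>0$ is spanned by $(\sigma;\pi;\rho)=(3;-1,-1,0;1)$. Blockwise rescaling turns it into $M'(1;-\tfrac12,-\tfrac12,0;1)$. The two working routes, already in $\mathcal C'$, then have reduced cost $-\rho-\pi_j=-M'/2$, so the same master problem is solved forever. Pricing with the ray itself, as in (3), certifies infeasibility at once.
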